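\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\fh}{\hat f_{n,b}}
\newcommand{\ft}{\widetilde f_{n,b}}
\allowdisplaybreaks

\title{Limits of Dirichlet kernel mode estimation on the simplex with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximizer of an inverse probability weighted Dirichlet kernel density estimator has been used to find the modal composition of responses that are missing at random. We determine how far this use can be pushed when the maximum is taken over the whole simplex of dimension $d\geq2$. The density is assumed to have a smooth nondegenerate interior mode, and to equal $(s_1\cdots s_{d+1})^{\alpha-1}$, $\alpha\geq1$, times a Lipschitz factor that is positive at some vertex. The propensity scores are bounded below and are known or accurately estimated. For a twice continuously differentiable density and a bandwidth cross-validated over a suitable grid, the estimated mode is consistent if and only if $d<8\alpha-4$. When $d>8\alpha-4$, it converges in law to a vertex with explicit probabilities. When $d>12\alpha-6$ and the gradient of the leading bias term is nonzero at the mode, no vanishing bandwidth attains the classical rate $n^{-2/(d+6)}$, even if it is chosen with knowledge of the true mode. The smallest error then has exact order $n^{-1/d}$ if $\alpha=1$. If $\alpha>1$, it has order $\{n^{1-2\alpha}(\log n)^{d-1}\}^{1/(\alpha d)}$ and an explicit Fr\'echet limit.
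\end{abstract}

\section{Introduction}\label{sec:intro}

A blood count, a rock sample or a household budget is often recorded as a vector of proportions, that is, as a point of a simplex. With more than three parts, the density of such data is hard to draw, and its mode becomes one of the few summaries that can be read directly. The usual estimator of a mode is the maximizer of a kernel density estimator (KDE) \cite{Parzen,Eddy,Romano}. For a nondegenerate mode of a density with three derivatives in dimension $d$, the benchmark rate is $n^{-2/(d+6)}$ \cite{Romano,Tsybakov}.

On the simplex, a natural smoother is the Dirichlet KDE of Aitchison and Lauder \cite{AL}, which reduces to the beta KDE \cite{Chen} when $d=1$. It is nonnegative, and its bias is of the order of the bandwidth $b$ up to the boundary. Ouimet and Tolosana-Delgado \cite{OT} showed that its variance gains a factor $b^{-1/2}$ for each part that is close to zero. They also proved uniform consistency outside a boundary buffer; see \cite{BR03} for $d=1$. The variance inflation rules out minimaxity under $L^q$ loss for $q\geq4$ \cite{BK,BGKO}. Cross-validation for products of asymmetric kernels is studied in \cite{BR10}.

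Baraket et al.\ \cite{Source} adapted the Dirichlet KDE to responses that are missing at random (MAR) by inverse probability weighting (IPW). Their bias expansion is uniform on the simplex, and their variance expansions and central limit theorems hold at fixed interior points, with no upper limit on $d$. In their application, they merge five leukocyte types into three parts, select $b$ by least-squares cross-validation (LSCV), and report the maximizer of the estimate as the modal immune profile. They leave inference for the mode as a direction for further work.

This paper shows that the pointwise theory carries over to the mode only in low dimension. Take, for instance, a density that satisfies the assumptions below and is positive at a vertex. The cross-validated mode is then consistent for three or four parts and inconsistent for five. For six parts or more, it converges in law to a vertex. The probability of a vertex $v$ is proportional to $f(v)\{1+\zeta(v)\}$, where $1+\zeta$ is the variance inflation factor of \cite{Source}. For eight parts or more, and a nonzero bias gradient, the best accuracy available from any small bandwidth is $n^{-1/d}$. A density that vanishes on the boundary like a power of the product of the parts meets the same obstructions in higher dimensions, which we identify exactly. To our knowledge, these results are also new for complete data.

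The cause is a single observation with an unusually small product of parts, whose kernel rises above the true peak. The idea that one summand can dominate the supremum of a KDE is known from the work of Gin\'e, Koltchinskii and Zinn \cite{GKZ} on weighted norms. Here we locate that summand and control its height for all relevant bandwidths at once, so that the conclusions cover data-driven choices.

Sections~\ref{sec:def} and~\ref{sec:ass} give the notation and the assumptions. The results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:example} and discussed in Section~\ref{sec:outlook}. They are proved in Section~\ref{sec:proofs} from the lemmas of Section~\ref{sec:lemmas}.

\section{Definitions and notation}\label{sec:def}

Fix $d\geq2$ and let $\Sd=\{s\in[0,1]^d:\|s\|_1\leq1\}$. Write $s_{d+1}=1-\|s\|_1$ and $[k]=\{1,\ldots,k\}$. For $k\in[d+1]$, let $v_k$ be the vertex whose $k$th part equals one, and let $C_k$ be the set of points whose largest part is the $k$th. For $b\in(0,1]$, put
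\[
\Pi(s)=\prod_{j=1}^{d+1}s_j,\qquad \Pi_b(s)=\prod_{j=1}^{d+1}(s_j+b),\qquad V_b(s)=b^{d/2}\Pi_b(s)^{1/2}.
\]
The Dirichlet kernel and its smoothing operator are
\[
\kappa_{s,b}(y)=\Gamma(1/b+d+1)\prod_{j=1}^{d+1}\frac{y_j^{s_j/b}}{\Gamma(s_j/b+1)},\qquad A_bu(s)=\int_{\Sd}\kappa_{s,b}(y)u(y)\,\rd y.
\]
For a monomial $u(y)=\prod_{j=1}^{d+1}y_j^{k_j}$ of degree $N$, the Dirichlet moment formula reads
\begin{equation}\label{eq:moments}
A_bu(s)=\frac{\prod_{j=1}^{d+1}\prod_{i=1}^{k_j}(s_j+ib)}{\prod_{i=1}^{N}\{1+(d+i)b\}}.
\end{equation}
By polynomial approximation, $A_bu\to u$ uniformly as $b\to0$ for every continuous $u$. If $f\in C^2(\Sd)$, then $A_bf=f+b\phi+\oo(b)$ uniformly on $\Sd$ \cite[Theorem~1]{OT}, where
\begin{equation}\label{eq:phi}
\phi(s)=\sum_{i\in[d]}\{1-(d+1)s_i\}\,\partial_if(s)+\frac12\sum_{i,j\in[d]}s_i(\ind_{\{i=j\}}-s_j)\,\partial_i\partial_jf(s).
\end{equation}

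Let $(X_i,Y_i,\delta_i)$, $i\in[n]$, be independent copies of $(X,Y,\delta)\in\R^p\times\Sd\times\{0,1\}$. The response $Y$ has density $f$ and is observed when $\delta=1$. The MAR condition is $\PP(\delta=1\mid X,Y)=\pi(X)$. Without an argument or a subscript, $\pi$ denotes the usual constant. Let $\hat\pi_i$ be an estimator of $\pi(X_i)$ that is measurable with respect to $\mathcal G=\sigma(X_j,\delta_j:j\in[n])$. With $w_i^0=\delta_i/\pi(X_i)$ and $w_i=\delta_i/\hat\pi_i$, the pseudo and feasible estimators of \cite{Source} are
\[
\ft(s)=\frac1n\sum_{i=1}^nw_i^0\kappa_{s,b}(Y_i),\qquad \fh(s)=\frac1n\sum_{i=1}^nw_i\kappa_{s,b}(Y_i).
\]
Let $\MM_b$ be the set of maximizers of $\fh$ over $\Sd$, and let $\hat m_b$ be any measurable selection from it. The cross-validated bandwidth $b^\star$ minimizes
\begin{equation}\label{eq:LSCV}
\mathrm{LSCV}(b)=\int_{\Sd}\fh(s)^2\,\rd s-\frac{2}{n(n-1)}\sum_{i\neq j}w_iw_j\kappa_{Y_i,b}(Y_j)
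\end{equation}
over a deterministic finite set $\mathcal B_n\subset(0,1]$. This is the criterion of \cite{Source}, with the weights held fixed when an observation is left out.

We write $u\ll v$ if $u\leq Cv$ for a constant that does not depend on $n$, $b$ or the points considered, and $u\asymp v$ if $u\ll v\ll u$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Convergence in law is denoted by $\rightsquigarrow$, and ``whp'' means with probability tending to one.

\section{Assumptions}\label{sec:ass}

The following conditions are in force throughout.

\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item $\pi(x)\geq\pi_{\min}>0$ for all $x$.\label{A1}
\item For some $\alpha\geq1$, the conditional density of $Y$ is $f(y\mid x)=\Pi(y)^{\alpha-1}r(y\mid x)$, where $r(\cdot\mid x)$ is bounded and Lipschitz on $\Sd$, uniformly in $x$. Moreover, $\EE[r(v_k\mid X)]>0$ for at least one $k$.\label{A2}
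\item The density $f$ has a unique maximizer $m$, which is interior. It is three times continuously differentiable near $m$, and $H=\nabla^2f(m)$ is negative definite.\label{A3}
\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]\setlength\itemsep{0em}
\item $\max_i|\hat\pi_i-\pi(X_i)|=\oo_{\PP}(1)$.\label{B1}
\item $e_n:=n^{-1}\sum_i|\hat\pi_i-\pi(X_i)|=\oo_{\PP}(n^{-2/(d+4)})$.\label{B2}
\end{enumerate}

For $\alpha=1$, Assumption~\ref{A2} is condition (A6) of \cite{Source} together with positivity of $f$ at one vertex. Assumptions~\ref{B1}--\ref{B2} hold trivially for complete data and for known propensity scores. Lemma~\ref{lem:NW} verifies them for the Gaussian Nadaraya--Watson estimator used in \cite{Source}, in the range $p<d$ considered there, when the covariate support is convex.

\section{Main results}\label{sec:main}

The smallest product of parts in the sample is of order $t_n=\{n(\log n)^{d-1}\}^{-1/\alpha}$, and the kernel of such an observation has a height of order
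\[
\lambda_n(b)=\{n(2\pi b)^{d/2}t_n^{1/2}\}^{-1}.
\]
The critical exponent and the critical scale of the bandwidth are
\[
a_*=\frac{2\alpha-1}{\alpha d},\qquad
\beta_n=\begin{cases}n^{-1/d},&\alpha=1,\\ (n^2t_n)^{-1/d}=n^{-a_*}(\log n)^{(d-1)/(\alpha d)},&\alpha>1.\end{cases}
\]
Let $\ell_a(x)=\sum_{j=0}^d(-1)^j\binom dj(x-ja)_+^{d-1}/(d-1)!$ be the $d$-fold convolution of $\ind_{[0,a]}$, and define
\[
\gamma_k=\EE\big[r(v_k\mid X)\,\pi(X)^{1-2\alpha}\big],\qquad \gamma=\sum_{k=1}^{d+1}\gamma_k,\qquad \Lambda(a)=\frac{\gamma}{\alpha}\,\ell_a(1/\alpha).
\]
Note that $\Lambda(a)>0$ exactly when $a>1/(\alpha d)$.

\subsection{Results for arbitrary bandwidths}

\begin{proposition}[Critical bandwidth]\label{prop:critical}
Let $\KK\subset\mathrm{Int}(\Sd)$ be a closed ball centered at $m$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\alpha>1$. There are random variables $B_n$ such that $B_n/\beta_n\rightsquigarrow B$, where
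\begin{equation}\label{eq:B}
\PP(B\leq x)=\exp\big\{-\Lambda(a_*)f(m)^{-2\alpha}(2\pi x)^{-\alpha d}\big\},\quad x>0,
\end{equation}
and there is $b_{\KK}>0$, such that the following holds whp for each $\e\in(0,1)$:
\[
\MM_b\cap\KK=\emptyset\ \text{ for all } b\leq(1-\e)B_n,\qquad \MM_b\subset\mathrm{Int}(\KK)\ \text{ for all } b\in[(1+\e)B_n,b_{\KK}].
\]
\item Suppose that $\alpha=1$. Then
\[
\lim_{T\to\infty}\liminf_{n\to\infty}\PP\big(\MM_b\cap\KK=\emptyset\text{ for all }b\leq\beta_n/T,\text{ and }\MM_{T\beta_n}\subset\mathrm{Int}(\KK)\big)=1.
\]
\end{enumerate}
\end{proposition}

Smoothing moves the mode by an amount proportional to $b$. The lower limit on usable bandwidths therefore gives a lower bound on the error.

\begin{theorem}[Smallest attainable error]\label{thm:error}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $d<12\alpha-6$ and $b\asymp n^{-2/(d+6)}$ is deterministic, then $\|\hat m_b-m\|=\OO_{\PP}(n^{-2/(d+6)})$.
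\item Suppose that $d>12\alpha-6$, that is, $a_*<2/(d+6)$, and that $\nabla\phi(m)\neq0$. For a sufficiently small fixed $\bar b>0$, let
\[
E_n=\inf\{\|s-m\|:s\in\MM_b,\ 0<b\leq\bar b\}.
\]
Then $E_n/\beta_n$ and $\beta_n/E_n$ are bounded in probability. If $\alpha>1$, then, with $B$ as in \eqref{eq:B},
\[
E_n/\beta_n\rightsquigarrow\|H^{-1}\nabla\phi(m)\|\,B.
\]
\end{enumerate}
\end{theorem}

The infimum defining $E_n$ is taken separately for each sample. It thus bounds from below the error of every selection rule with values in $(0,\bar b]$, including rules that know $m$. The next theorem describes the estimator below the critical scale.

\begin{theorem}[Location and height of the spurious mode]\label{thm:vertex}
Let $\hat b$ be any random bandwidth such that $-\log\hat b/\log n\to a\in(a_*,\infty)$ in probability. Then
\[
\Big(\hat m_{\hat b},\ \max_{s\in\Sd}\hat f_{n,\hat b}(s)\big/\lambda_n(\hat b)\Big)\rightsquigarrow(v_J,Z),
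\]
where $J$ and $Z$ are independent, $\PP(J=k)=\gamma_k/\gamma$, and $\PP(Z\leq x)=\exp\{-\Lambda(a)x^{-2\alpha}\}$ for $x>0$.
\end{theorem}

\begin{remark}
When $\alpha=1$ and $f(v_k)>0$, Bayes' rule gives $\gamma_k=f(v_k)\{1+\zeta(v_k)\}$, where $1+\zeta(s)=\EE[1/\pi(X)\mid Y=s]$ is the variance factor of \cite{Source}. Among vertices of equal density, the spurious mode thus favors those where the inverse propensity score is largest on average.
\end{remark}

\subsection{Results for the cross-validated bandwidth}

\begin{theorem}[Critical dimension]\label{thm:cv}
Suppose also that $f\in C^2(\Sd)$, that $|\mathcal B_n|=\oo(n^{d/(d+4)})$, and that $\mathcal B_n$ contains a point of exact order $n^{-2/(d+4)}$. Then $b^\star\asymp n^{-2/(d+4)}$ whp, and
\[
\hat m_{b^\star}\to m\ \text{ in probability}\qquad\text{if and only if}\qquad d<8\alpha-4.
\]
If $d>8\alpha-4$, the conclusion of Theorem~\ref{thm:vertex} holds for $b^\star$ with $a=2/(d+4)$.
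\end{theorem}

\subsection{Results for other kernels}

For $\alpha=1$, spurious peaks follow from three properties alone: the kernel is nonnegative, it peaks at its target, and its bias on affine functions is uniformly $\OO(b)$.

\begin{proposition}[Nonnegative kernels]\label{prop:other}
Suppose that $\alpha=1$ and $b=n^{-a+\oo(1)}$ with $a>1/d$. Let $L_{s,n}$, $s\in\Sd$, be probability densities on $\Sd$ such that
\[
\sup_yL_{s,n}(y)\ll L_{s,n}(s),\qquad \int_{\Sd}y_jL_{s,n}(y)\,\rd y\ll s_j+b,\quad j\in[d+1].
\]
Then $F_n(s)=n^{-1}\sum_iw_iL_{s,n}(Y_i)$ satisfies $(\log n)^{d-1}/\sup_sF_n(s)=\OO_{\PP}(1)$. In particular, if the supremum of $F_n$ over a neighborhood of $m$ is bounded in probability, no maximizer of $F_n$ is consistent.
\end{proposition}

For $b\asymp n^{-2/(d+4)}$, the proposition applies whenever $d\geq5$.

\begin{remark}\label{rem:repair}
These obstructions concern unrestricted maximization; they are not minimax bounds for the model. By \eqref{eq:local} below, $\fh$ is uniformly consistent on $\{s:nV_b(s)\geq(\log n)^2\}$ as $b\to0$. Its maximizer over this set is therefore consistent in every dimension for the bandwidth $b^\star$ of Theorem~\ref{thm:cv}. For $b\asymp n^{-2/(d+6)}$, the proof of Theorem~\ref{thm:error}(a) gives it the rate $n^{-2/(d+6)}$ in every dimension.
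\end{remark}

\section{An example}\label{sec:example}

Let $f_0(s)\propto s_1\Pi(s)$ be the $\mathrm{Dirichlet}(3,2,\ldots,2)$ density, and let $f_\theta=(1-\theta)f_0+\theta\,d!$ for $\theta\in[0,1)$. Take $X$ independent of $Y$. Assumption~\ref{A2} holds with $\alpha=1$ if $\theta>0$, and with $\alpha=2$ if $\theta=0$. Since $\log f_0$ has a negative definite Hessian, \ref{A3} holds with $m=(2,1,\ldots,1)/(d+2)$. By \eqref{eq:moments}, there is a constant $c$ such that
\[
\phi(s)=(1-\theta)f_0(s)\Big\{\frac3{s_1}+\sum_{j=2}^{d+1}\frac1{s_j}-c\Big\},\qquad\text{so}\qquad \partial_1\phi(m)=\frac{(1-\theta)(d+2)^2}{4}f_0(m)\neq0.
\]
The results of Section~\ref{sec:main} give the following for these polynomial densities.

\begin{center}
\begin{tabular}{lll}
\toprule
&$0<\theta<1$&$\theta=0$\\
\midrule
$\hat m_{b^\star}$ is consistent exactly for&$d\leq3$&$d\leq11$\\
Limit of $\hat m_{b^\star}$&uniform vertex, $d\geq5$&$v_1$, $d\geq13$\\
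Order of $E_n$&$n^{-1/d}$, $d\geq7$&$\{n^{-3}(\log n)^{d-1}\}^{1/(2d)}$, $d\geq19$\\
\bottomrule
\end{tabular}
\end{center}

In both cases of the middle row, the estimated mode converges to a global \emph{minimizer} of the density.

\section{Summary and outlook}\label{sec:outlook}

Under the stated assumptions, two thresholds govern the Dirichlet kernel mode. Cross-validation fails from $d=8\alpha-4$ on, and no choice of a small bandwidth restores the classical rate beyond $d=12\alpha-6$. A three-part analysis, as in \cite{Source}, lies below both thresholds for every $\alpha\geq1$. Five parts is the smallest number for which the cross-validated mode can fail. Remark~\ref{rem:repair} gives a simple safeguard.

We have not determined the order of $E_n$ at $d=12\alpha-6$, nor its limit law for $\alpha=1$. Boundary behavior outside \ref{A2} is not covered. All results are asymptotic, and no claim is made about the sample sizes at which the limits become accurate.

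\section{Proofs}\label{sec:proofs}

The kernel is nonnegative, so Assumptions~\ref{A1} and~\ref{B1} give
\begin{equation}\label{eq:ratio}
\fh(s)=\{1+\oo_{\PP}(1)\}\ft(s),\quad\text{uniformly in $s$ and $b$}.
\end{equation}
By Lemma~\ref{lem:kernel}(a) and Lemma~\ref{lem:dev}(a) with $G=\Sd$, we have whp, for all $s\in\Sd$ and $b\in(0,1]$,
\begin{equation}\label{eq:local}
|\ft(s)-A_bf(s)|\ll\sqrt{\frac{\log n}{nV_b(s)}}+\frac{\log n}{nV_b(s)}.
\end{equation}
On a closed ball $\KK\subset\mathrm{Int}(\Sd)$, we have $V_b\asymp b^{d/2}$. Hence whp, for all $b\in(0,1]$,
\begin{equation}\label{eq:interior}
\sup_{\KK}\fh\ll1+\frac{\log n}{nb^{d/2}}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:critical}}

(a) Apply Lemma~\ref{lem:bump} with $a=a_*$ and $\eta_n=(\log n)^{-1/2}$, so that $I_n=[b_-,b_+]$ with $b_\pm=n^{-a_*}e^{\pm\sqrt{\log n}}$. This is allowed because $\alpha>1$ implies $a_*>1/(\alpha d)$. Define
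\[
B_n=\frac{\beta_n}{2\pi}\Big\{\frac{Z_n}{f(m)}\Big\}^{2/d},\qquad\text{so that}\qquad\lambda_n(b)Z_n=f(m)(B_n/b)^{d/2}.
\]
Lemma~\ref{lem:bump}(a) gives \eqref{eq:B}. In particular, $(1\pm\e)B_n\in I_n$ whp. There are four ranges of $b$ to consider, and each estimate below is uniform over its range.

\emph{Range $b<b_-$.} Whp, the index $i$ that attains $Z_n$ is admissible, so all parts of $Y_i$ exceed $b$. Lemma~\ref{lem:kernel}(a) then gives $\fh(Y_i)\gg\lambda_n(b)Z_n$. The right-hand side of \eqref{eq:interior} is $\oo(\lambda_n(b))$, because $\lambda_n(b_-)\to\infty$ and $t_n^{1/2}\log n\to0$. As $1/Z_n=\OO_{\PP}(1)$, no maximizer lies in $\KK$.

\emph{Range $b_-\leq b\leq(1-\e)B_n$.} By Lemma~\ref{lem:bump}(b)--(c),
\[
\max_{\Sd}\fh\geq\{1-\oo_{\PP}(1)\}\lambda_n(b)Z_n\geq\{1-\oo_{\PP}(1)\}(1-\e)^{-d/2}f(m).
\]
Since $a_*<2/d$, \eqref{eq:local} gives $\sup_{\KK}\fh\leq f(m)+\oo_{\PP}(1)$. Again no maximizer lies in $\KK$.

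\emph{Range $(1+\e)B_n\leq b\leq b_+$.} Here $\lambda_n(b)=\OO_{\PP}(1)$. For any $x>0$, the indices with $z_i\leq x$ contribute at most $\lambda_n(b)\{x+\oo_{\PP}(1)\}$ to $S_b$, and the other responses are within $\oo_{\PP}(1)$ of a vertex. By Lemma~\ref{lem:kernel}(b), it follows that $S_b=\oo_{\PP}(1)$ outside any fixed neighborhood of the vertices. The density $f$ is continuous and vanishes at the vertices. Lemma~\ref{lem:bump}(c) therefore gives
\[
\fh(s)\leq\max\{f(s),(1+\e)^{-d/2}f(m)\}+\oo_{\PP}(1),\qquad\fh(m)=f(m)+\oo_{\PP}(1).
\]
Since $\Delta=f(m)-\sup_{\Sd\setminus\mathrm{Int}(\KK)}f$ is positive, all maximizers lie in $\mathrm{Int}(\KK)$.

\emph{Range $b_+<b\leq b_{\KK}$.} Choose $b_{\KK}$ so that $\|A_bf-f\|_\infty\leq\Delta/3$ for $b\leq b_{\KK}$, and apply Lemma~\ref{lem:dev}(b).

\medskip
(b) Fix a vertex $v$ with $f(v)>0$. Let $N_n(u)$ count the observed responses within distance $un^{-1/d}$ of $v$. Observed responses have the subdensity $\EE[\pi(X)f(y\mid X)]$, which is continuous and positive at $v$. Hence, for some $c>0$,
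\begin{equation}\label{eq:Poisson}
N_n(u)\rightsquigarrow\mathrm{Poisson}(cu^d),\quad u>0.
\end{equation}
Let $u\geq1$ and $b\leq n^{-1/d}$. If $Y_i$ is counted in $N_n(u)$, then $\Pi_b(Y_i)\ll u^d/n$, so $\fh(Y_i)\gg(u^dnb^d)^{-1/2}$. By \eqref{eq:interior}, $\sup_{\KK}\fh\ll1+(nb^d)^{-1/2}n^{-1/2}\log n$. Choose $u$ large, and then $T$ large in terms of $u$. With limiting probability arbitrarily close to one, $\MM_b\cap\KK=\emptyset$ for all $b\leq\beta_n/T$.

For $b=T\beta_n$, Lemma~\ref{lem:dev}(c) gives $\PP(\|\ft-A_bf\|_\infty>\Delta/3)\ll T^{-2d}$. Together with \eqref{eq:ratio} and the uniform convergence $A_bf\to f$, this proves the remaining assertion.\qed

\subsection{Proof of Theorem~\ref{thm:error}}

By Lemma~\ref{lem:local}, we can choose a ball $\KK$ centered at $m$ and a constant $\bar b$ so that, whp,
\[
\|\nabla^2\fh(s)-H\|\leq\tfrac12\|H^{-1}\|^{-1},\quad s\in\KK,\ n^{-2/(d+5)}\leq b\leq\bar b.
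\]
For such $b$, every $s\in\MM_b\cap\KK$ is a critical point of $\fh$. Hence
\begin{equation}\label{eq:Newton}
s-m=-\bar H^{-1}\nabla\fh(m),
\end{equation}
where $\bar H$ is the average of $\nabla^2\fh$ over the segment from $m$ to $s$. Both $\bar H$ and $\bar H^{-1}$ are bounded.

(a) Here $2/(d+6)<a_*$, so Lemma~\ref{lem:dev}(b) shows that $\MM_b\subset\KK$ whp. Lemma~\ref{lem:local} gives $\nabla\fh(m)=\OO_{\PP}(n^{-2/(d+6)})$, and \eqref{eq:Newton} yields the claim.

(b) Since $a_*<2/(d+6)$, we have $\log n/(nb^{d/2+1})=\oo(b^2)$ uniformly for $b\geq\beta_n/\log n$. Decrease $\bar b$ if necessary, so that $\bar b\leq b_{\KK}$ when $\alpha>1$ and $\|\omega(b)\|\leq\|\nabla\phi(m)\|/2$ for $b\leq\bar b$ in Lemma~\ref{lem:local}. That lemma and \eqref{eq:Newton} show that, whp,
\begin{equation}\label{eq:order}
\|s-m\|\asymp b\quad\text{for all }b\in[\beta_n/\log n,\bar b]\text{ and }s\in\MM_b\cap\KK.
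\end{equation}
If also $b\leq1/\log n$, then $\bar H=H+\oo_{\PP}(1)$, and so, uniformly,
\begin{equation}\label{eq:shift}
s-m=-b\{H^{-1}\nabla\phi(m)+\oo_{\PP}(1)\}.
\end{equation}
Maximizers outside $\KK$ are at a distance from $m$ that is bounded below. For $\alpha=1$, Proposition~\ref{prop:critical}(b) and \eqref{eq:order} give $\beta_n/T\ll E_n\ll T\beta_n$, with a limiting probability that tends to one as $T\to\infty$. For $\alpha>1$, Proposition~\ref{prop:critical}(a), \eqref{eq:order} and \eqref{eq:shift} give $E_n/B_n\to\|H^{-1}\nabla\phi(m)\|$ in probability, because $\e$ is arbitrary.\qed

\subsection{Proof of Theorem~\ref{thm:vertex}}

Choose $\eta_n\to0$ so slowly that $\eta_n\log n\to\infty$ and $\hat b\in I_n$ whp. Since $a>a_*$, we have $\lambda_n(b)\to\infty$ uniformly on $I_n$. By Lemma~\ref{lem:bump}(b)--(c),
\[
\hat f_{n,\hat b}/\lambda_n(\hat b)=S_{\hat b}/\lambda_n(\hat b)+\oo_{\PP}(1)\ \text{ uniformly},\qquad\max_{\Sd}\hat f_{n,\hat b}/\lambda_n(\hat b)=Z_n+\oo_{\PP}(1).
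\]
Let $i$ attain the maximum that defines $S_{\hat b}(\hat m_{\hat b})$. It follows that $z_i=Z_n+\oo_{\PP}(1)$, and that $\kappa_{\hat m_{\hat b},\hat b}(Y_i)\geq M_{\hat b}(Y_i)/2$ whp. By Lemma~\ref{lem:kernel}(b)--(c), the latter implies $\|\hat m_{\hat b}-Y_i\|\ll\hat b^{1/2}$.

The limiting vector in Lemma~\ref{lem:bump}(a) has a unique largest coordinate almost surely. So $Y_i\in C_{J_n}$ whp, where $J_n$ maximizes $k\mapsto Z_{n,k}$, and $Y_i=v_{J_n}+\oo_{\PP}(1)$. Finally, the nonzero limiting coordinates, raised to the power $-2\alpha$, are independent exponential variables with rates $\Lambda(a)\gamma_k/\gamma$. Their minimum is exponential with rate $\Lambda(a)$. It is independent of the minimizing index, which equals $k$ with probability $\gamma_k/\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:cv}}

The first three steps follow the classical analysis of cross-validation \cite{Hall,Stone}, carried out conditionally on $\mathcal G$. Put $R(b)=b^2+n^{-1}b^{-d/2}$ and note that $R(b)\gg n^{-4/(d+4)}$. Work on the $\mathcal G$-measurable event $\{\delta_i/2\leq w_i\leq2/\pi_{\min}\text{ for all }i\}$, which holds whp. Given $\mathcal G$, the $Y_i$ are independent, with the uniformly bounded densities $f_i=f(\cdot\mid X_i)$. By Lemma~\ref{lem:kernel}(d), $A_b$ and its adjoint $A_b^*$ are bounded on $L^\infty$, and hence on $L^2$, uniformly in $b$.

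\emph{Step 1: bias.} We have $\phi\not\equiv0$, because $\phi(m)=\frac12\mathrm{tr}\{(\mathrm{diag}(m)-mm^\top)H\}<0$. Also, $b\mapsto\|A_bf-f\|_2$ is continuous, and it is positive since $A_bf(m)<f(m)$. Thus $\|A_bf-f\|_2\asymp b$ on $(0,1]$. The function $f_w=n^{-1}\sum_iw_if_i$ satisfies $\|f_w-f\|_2=\OO_{\PP}(e_n+n^{-1/2})$. By \ref{B2}, uniformly in $b$,
\begin{equation}\label{eq:cvbias}
\|(I-A_b)f_w\|_2^2=\|A_bf-f\|_2^2+\oo_{\PP}(R(b)).
\end{equation}

\emph{Step 2: diagonal terms.} Let $D_n(b)=n^{-2}\sum_iw_i^2\int\kappa_{s,b}(Y_i)^2\,\rd s$. We have $\EE[\Pi(Y)^{-1/2}]<\infty$, and a response is observed in a fixed interior ball around $m$ with positive probability. Lemma~\ref{lem:kernel}(d) and the law of large numbers give $D_n(b)\asymp n^{-1}b^{-d/2}$ for all $b$, whp.

\emph{Step 3: off-diagonal terms.} Let $Q=(I-A_b)^*(I-A_b)$. The operator $Q-I$ has the kernel
\[
q(y,y')=\int\kappa_{s,b}(y)\kappa_{s,b}(y')\,\rd s-\kappa_{y,b}(y')-\kappa_{y',b}(y).
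\]
Then $\mathrm{LSCV}(b)=D_n(b)+n^{-2}\sum_{i\neq j}w_iw_jq(Y_i,Y_j)-W_b$. Here $W_b\geq0$ accounts for replacing $n(n-1)$ by $n^2$ in \eqref{eq:LSCV}, and $\EE[W_b\mid\mathcal G]\ll1/n$. Write $\nu(u)=n^{-1}\sum_iw_i\{u(Y_i)-\int uf_i\}$. The conditional Hoeffding decomposition gives
\[
\frac1{n^2}\sum_{i\neq j}w_iw_jq(Y_i,Y_j)=-\|f_w\|_2^2-2\nu(f_w)+\|(I-A_b)f_w\|_2^2+2\nu(Qf_w)+U_b+\OO(1/n),
\]
where $U_b$ is the degenerate part. The $\OO(1/n)$ term restores the indices $i=j$ in the constant and linear parts; it is uniform because $Q-I$ is bounded on $L^\infty$. The first two terms on the right do not depend on $b$.

By \eqref{eq:cvbias}, whp $\EE[\nu(Qf_w)^2\mid\mathcal G]\ll\|Qf_w\|_2^2/n\ll R(b)/n$ for all $b$. The Hilbert--Schmidt norm of $Q-I$ is at most a constant times that of $A_b$. Lemma~\ref{lem:kernel}(d) thus gives
\[
\EE[U_b^2\mid\mathcal G]\ll n^{-2}\iint q^2\ll n^{-2}\int V_b^{-1}\ll R(b)/n.
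\]
For fixed $\e>0$, the conditional probability that $|\nu(Qf_w)|+|U_b|+W_b>\e R(b)$ is therefore $\OO(1/\{nR(b)\})=\OO(n^{-d/(d+4)})$. A union bound shows that, whp,
\[
\mathrm{LSCV}(b)+\|f_w\|_2^2+2\nu(f_w)\asymp R(b)\quad\text{for all }b\in\mathcal B_n.
\]
Hence $R(b^\star)\ll n^{-4/(d+4)}$, which means that $b^\star\asymp n^{-2/(d+4)}$.

\emph{Step 4: the mode.} The sign of $2/(d+4)-a_*$ is that of $d-(8\alpha-4)$. If it is negative, Lemma~\ref{lem:dev}(b) and \ref{A3} give consistency. If it is positive, Theorem~\ref{thm:vertex} applies. If it is zero and $\alpha>1$, then $b^\star/\beta_n\to0$ in probability, and Proposition~\ref{prop:critical}(a) gives inconsistency.

There remains the case $\alpha=1$, $d=4$, where $c_1\leq n^{1/d}b^\star\leq c_2$ whp for positive constants $c_1,c_2$. Take $v=v_k$ as in \eqref{eq:Poisson}. If $\|y-v\|\leq b$ and $b$ is small, then $\kappa_{v,b}(y)\asymp b^{-d}y_k^{1/b}\gg b^{-d}$. Thus $\hat f_{n,b^\star}(v)\gg N_n(c_1)$ whp, whereas $\sup_{\KK}\hat f_{n,b^\star}\ll1$ by \eqref{eq:interior}. A Poisson variable exceeds any constant with positive probability, so $\liminf_n\PP(\hat m_{b^\star}\notin\KK)>0$.\qed

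\subsection{Proof of Proposition~\ref{prop:other}}

Let $s\in C_k$. By Markov's inequality, $L_{s,n}$ gives mass at least $1/2$ to $\{y:y_j\leq C(s_j+b)\text{ for all }j\neq k\}$ if $C$ is large enough. This set has volume $\OO(\Pi_b(s))$, so $L_{s,n}(s)\gg1/\Pi_b(s)$. Apply Lemma~\ref{lem:bump}(a), with $\eta_n$ chosen so that $b\in I_n$. Whp, the response $Y_i$ that attains $Z_n$ is observed and has all parts above $b$, and $\Pi(Y_i)\ll t_n/Z_n^2$. Therefore $F_n(Y_i)\gg Z_n^2/(nt_n)=Z_n^2(\log n)^{d-1}$, and $1/Z_n=\OO_{\PP}(1)$.\qed

\section{Technical lemmas}\label{sec:lemmas}

Put $D(s,y)=\sum_{j=1}^{d+1}s_j\log(s_j/y_j)$ and $\rho(s,y)^2=\sum_{j=1}^{d+1}(\sqrt{s_j}-\sqrt{y_j})^2$. We use the standard inequalities
\[
\tfrac14\|s-y\|^2\leq\rho(s,y)^2\leq D(s,y)\leq\sum_{j=1}^{d+1}(s_j-y_j)^2/y_j.
\]
The first lemma describes the kernel and its height $M_b(y)=\max_s\kappa_{s,b}(y)$. It refines the Stirling bounds of \cite{OT}.

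\begin{lemma}\label{lem:kernel}
Let $\KK\subset\mathrm{Int}(\Sd)$ be compact. The following hold for $b\in(0,1]$, $s\in\Sd$ and $y\in\mathrm{Int}(\Sd)$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item $\kappa_{s,b}(y)=\kappa_{s,b}(s)e^{-D(s,y)/b}$ and $\kappa_{s,b}(s)\asymp1/V_b(s)\ll b^{-d}$.
\item $V_b(y)/V_b(s)\leq\{1+\rho(s,y)/\sqrt b\}^{d+1}$, also for $y$ on the boundary, and $\kappa_{s,b}(y)\ll V_b(y)^{-1}e^{-\rho(s,y)^2/(2b)}$.
\item $M_b(y)\asymp1/V_b(y)$, and $M_b(y)(2\pi b)^{d/2}\Pi(y)^{1/2}\to1$ as $b/\min_jy_j\to0$.
\item For $R\geq1$, the $\rho$-ball of radius $R\sqrt b$ around $s$ has volume $\OO(R^{2d}V_b(s))$. Moreover, $\int\kappa_{s,b}(y)\,\rd s\ll1$ and $\int\kappa_{s,b}(y)^2\,\rd s\ll1/V_b(y)$. The last integral is $\gg b^{-d/2}$ for $y\in\KK$.
\item For $s\in\KK$ and $k\leq3$, $\|\nabla_s^k\kappa_{s,b}(y)\|\ll b^{-(d+k)/2}e^{-\|s-y\|^2/(8b)}$, and $\|\partial_b\nabla_s^k\kappa_{s,b}(y)\|\ll b^{-C}$ for a constant $C$.
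\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity is immediate. For the order, use $\Gamma(x+1)\asymp(x+1)^{1/2}x^xe^{-x}$ on $[0,\infty)$ and $\Gamma(1/b+d+1)\asymp b^{-d}\Gamma(1/b+1)$.

(b) The first bound follows from $\sqrt{y_j+b}\leq\sqrt{s_j+b}+\rho(s,y)$. With (a), it implies the second.

(c) The order follows from (a) and (b). They also show that the maximum is attained where $\rho(s,y)\ll\sqrt b$. In the stated limit, such $s$ satisfy $s_j/y_j\to1$ for every $j$, and Stirling's formula gives $\kappa_{s,b}(s)\sim(2\pi b)^{-d/2}\Pi(y)^{-1/2}$. At a maximizer $s$, we have $\kappa_{y,b}(y)\leq M_b(y)\leq\kappa_{s,b}(s)$.

(d) If $s\in C_k$, use the parts $j\neq k$ as coordinates; this preserves volume. On the ball, the $j$th part ranges over an interval of length $\OO(R^2\sqrt{b(s_j+b)})$. This gives the volume bound. Summing (b) over annuli gives the upper bounds on the integrals. For $y\in\KK$ and $\|s-y\|\leq\sqrt b$, we have $D(s,y)\ll b$, so $\kappa_{s,b}(y)\gg b^{-d/2}$.

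(e) Up to a function of $b$ alone, $\log\kappa_{s,b}(s)=\sum_j\chi(s_j/b)$, where $\chi(x)=x\log x-x-\log\Gamma(x+1)$. Stirling's series gives $\chi^{(k)}(x)=\OO(x^{-k})$ for $k\geq1$ and $x$ bounded below. So the $s$-derivatives of this sum are bounded on $\KK$. Next, $D$ is the sum of the nonnegative terms $s_j\{y_j/s_j-1-\log(y_j/s_j)\}$. Hence $|\log(y_j/s_j)|\ll D^{1/2}+D$ and $\|\nabla_sD\|\ll D^{1/2}+D$. The higher $s$-derivatives of $D$ are bounded. It follows that $\|\nabla_s^k\kappa\|\ll b^{-k/2}(1+D/b)^k\kappa$, and (a) gives the first claim. A derivative in $b$ costs at most a further factor $1+D/b$ and a fixed power of $1/b$.
\end{proof}

The second lemma measures the region where the product of parts is small.

\begin{lemma}\label{lem:volume}
Let $a,z>0$, let $0\leq\eta_n\to0$, and put $\tau_n=n^{-a+2\eta_n}$ and $b_-=n^{-a-\eta_n}$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
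\item $\int\Pi^{\alpha-1}\ind\{\Pi\leq t\}\ll t^\alpha\{\log(1/t)\}^{d-1}$ as $t\to0$.
\item For continuous $u$, $\ n\int_{C_k}u\,\Pi^{\alpha-1}\ind\{\Pi\leq zt_n,\ \min_jy_j\geq\tau_n\}\,\rd y\to u(v_k)z^\alpha\ell_a(1/\alpha)/\alpha$.
\item $n\int\Pi^{\alpha-1}\ind\{\Pi_{b_-}\leq zt_n,\ \min_jy_j<\tau_n\}\,\rd y\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, it suffices to work on $C_{d+1}$. There $P(y)=y_1\cdots y_d$ satisfies $P/(d+1)\leq\Pi\leq P$. Substitute $y_j=n^{-x_j}$. For a box $U\subset[0,\infty)^d$, let $\ell_U$ be the convolution of the indicators of its sides. Integrating first over the level sets of $\sum_jx_j$ gives
\begin{equation}\label{eq:slice}
\int_{\{x\in U\}}P^{\alpha-1}\ind\{P\leq t\}\,\rd y=t^\alpha(\log n)^{d-1}\int_0^\infty e^{-\alpha\xi}\,\ell_U\Big(\frac{\log(1/t)+\xi}{\log n}\Big)\rd\xi.
\end{equation}
For $U=[0,\infty)^d$, we have $\ell_U(x)=x^{d-1}/(d-1)!$, which gives (a).

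Now let $t\asymp t_n$, and recall that $nt_n^\alpha(\log n)^{d-1}=1$. The function $\ell_U$ is bounded by the product of any $d-1$ side lengths. Since $d\geq2$, a bounded box with one side of length $\oo(1)$ contributes $\oo(1/n)$ in \eqref{eq:slice}.

In (b), we may therefore restrict to $U=[(\log n)^{-1/2},a-2\eta_n]^d$. On this box, $y\to v_{d+1}$ and $\Pi/P\to1$ uniformly. Also, $\ell_U$ converges uniformly to the continuous function $\ell_a$, and $\log(1/t)/\log n\to1/\alpha$. Thus \eqref{eq:slice} gives (b).

In (c), replace $y_j$ by $y_j+b_-$ for $j\in[d]$. This can only increase $P^{\alpha-1}$. The shifted point satisfies $P\ll t_n$, its coordinates lie in $[b_-,1]$, and one of them is at most $2\tau_n$. So it lies in one of $d$ bounded boxes with a side of length $\oo(1)$.
\end{proof}

The third lemma bounds the fluctuations of the estimator.

\begin{lemma}\label{lem:dev}
\leavevmode
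\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item Let $G=G_n\subset\Sd$ be a deterministic Borel set, and let $\mu=n^{-1}\log n\,\sup_{y\in G}\kappa_{s,b}(y)$. Whp, for all $s\in\Sd$ and $b\in(0,1]$,
\[
\Big|\frac1n\sum_{i=1}^nw_i^0\kappa_{s,b}(Y_i)\ind_G(Y_i)-A_b(f\ind_G)(s)\Big|\ll\sqrt\mu+\mu.
\]
\item With $b_+=n^{-a_*}e^{\sqrt{\log n}}$, we have $\sup_{b_+\leq b\leq1}\|\fh-A_bf\|_\infty=\oo_{\PP}(1)$.
\item $\EE\|\ft-A_bf\|_\infty^4\ll(nb^d)^{-2}+(nb^d)^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\PP_n$ denote the empirical measure.

(a) Let $F=\delta\kappa_{s,b}(Y)\ind_G(Y)/\pi(X)$. For $t>0$, the event $\{F>t\}$ is the intersection of a fixed event with a half-space in the logarithms of $\pi(X)$ and of the $d+1$ parts of $Y$. These events form a Vapnik--Chervonenkis (VC) class whose dimension is bounded in terms of $d$. For such a class, the relative deviation inequalities \cite[Theorem~5.1]{BBL} give, whp and for all its members $E$,
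\[
|\PP_nE-\PP E|\ll\sqrt{\PP(E)\log n/n}+\log n/n.
\]
Integrate over $t\in(0,\sup F)$, and use the Cauchy--Schwarz inequality and $\EE F\leq\|f\|_\infty$.

(b) If $\alpha=1$, take $G=\Sd$, so that $\mu\ll\log n/(nb_+^d)\to0$. If $\alpha>1$, take $G=\{\Pi\geq t_n/\log n\}$. By Lemma~\ref{lem:volume}(a), $G$ contains every $Y_i$ whp. Also $\sup_{G^c}f\to0$, and $\mu\ll\lambda_n(b_+)(\log n)^{3/2}\to0$ by Lemma~\ref{lem:kernel}(c). In both cases, conclude by (a) and \eqref{eq:ratio}.

(c) For each $k$, consider the points $z\in\Sd$ with $z_k\geq1/(d+1)$ and $z_j=bi_j^2$ for $j\neq k$, where the $i_j$ are nonnegative integers. They satisfy $V_b(z)\asymp b^d\prod_{j\neq k}(1+i_j)$. Rounding each $\sqrt{s_j/b}$ down shows that every $s\in C_k$ lies in a $\rho$-ball of radius $C\sqrt b$ around such a point. For $s$ in this ball, Lemma~\ref{lem:kernel} shows that the functions $\delta\kappa_{s,b}(Y)/\pi(X)$ have the envelope $F_z=C'V_b(z)^{-1}e^{-\rho(z,Y)^2/(2b)}$, and that $\EE F_z^j\ll V_b(z)^{1-j}$ for $j\in\{2,4\}$.

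As in (a), these functions form a VC-subgraph class with an index bounded in terms of $d$. For such a class, the supremum of $\sqrt n\,|\PP_n-\PP|$ has fourth moment $\OO(\EE[(\PP_nF_z^2)^2])$ \cite[Theorems~2.6.7 and~2.14.1]{VW}. The ball thus contributes at most a constant times
\[
n^{-2}\{(\EE F_z^2)^2+n^{-1}\EE F_z^4\}\ll\{nV_b(z)\}^{-2}+\{nV_b(z)\}^{-3}.
\]
Summing over $z$ proves the claim.
\end{proof}

The fourth lemma is the main step. It reduces the estimator to the density plus its largest summand,
\[
S_b(s)=n^{-1}\max_{i\in[n]}w_i^0\kappa_{s,b}(Y_i).
\]

\begin{lemma}\label{lem:bump}
Let $a\geq a_*$ with $a>1/(\alpha d)$. Let $\eta_n\to0$ with $\eta_n\log n\to\infty$, and put $I_n=[n^{-a-\eta_n},n^{-a+\eta_n}]$. Call $i$ admissible if all parts of $Y_i$ are at least $n^{-a+2\eta_n}$. Set $z_i=w_i^0\{t_n/\Pi(Y_i)\}^{1/2}$ if $i$ is admissible, and $z_i=0$ otherwise. Let $Z_{n,k}=\max\{z_i:Y_i\in C_k\}$ and $Z_n=\max_kZ_{n,k}$, where empty maxima are zero.
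\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item The $Z_{n,k}$ converge jointly in law to independent variables with distribution functions $\exp\{-\Lambda(a)(\gamma_k/\gamma)x^{-2\alpha}\}$, $x>0$. For each $x>0$, $\max\{\|Y_i-v_k\|:Y_i\in C_k,\ z_i>x\}=\oo_{\PP}(1)$.
\item Uniformly in $i\in[n]$ and $b\in I_n$, $\ n^{-1}w_i^0M_b(Y_i)=\lambda_n(b)\{z_i+\oo_{\PP}(1)\}$.
\item Uniformly in $s\in\Sd$ and $b\in I_n$, $\ \fh(s)=f(s)+S_b(s)+\oo_{\PP}(1+\lambda_n(b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $X_1$, the event $\{z_1>x\}$ requires $\delta_1=1$, admissibility, and $\Pi(Y_1)<t_n/\{x\pi(X_1)\}^2$. By the MAR condition, Lemma~\ref{lem:volume}(b) and dominated convergence,
\[
n\PP(Y_1\in C_k,\ z_1>x)\to\frac{\ell_a(1/\alpha)}{\alpha}\,\EE\Big[\frac{\pi(X)\,r(v_k\mid X)}{\{x\pi(X)\}^{2\alpha}}\Big]=\Lambda(a)\frac{\gamma_k}{\gamma}x^{-2\alpha}.
\]
The sets $C_k$ overlap only in null sets, so
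\[
\PP(Z_{n,k}\leq x_k\text{ for all }k)=\Big\{1-\sum_k\PP(Y_1\in C_k,\ z_1>x_k)\Big\}^n.
\]
This gives the joint limit. The same computation with the extra factor $\|y-v_k\|$ shows that $\sum_i\|Y_i-v_k\|\ind\{Y_i\in C_k,z_i>x\}$ has expectation $\oo(1)$.

(b) If $i$ is admissible, the ratio of $b$ to the smallest part of $Y_i$ is at most $n^{-\eta_n}\to0$. By Lemma~\ref{lem:kernel}(c), the left-hand side is $\lambda_n(b)z_i\{1+\oo(1)\}$, and $z_i\leq Z_n=\OO_{\PP}(1)$. Otherwise, the left-hand side is at most a constant times $\lambda_n(b)\{t_n/\Pi_{b_-}(Y_i)\}^{1/2}$, with $b_-=n^{-a-\eta_n}$. By Lemma~\ref{lem:volume}(c), in which $z$ is arbitrary, the maximum of $t_n/\Pi_{b_-}(Y_i)$ over these indices is $\oo_{\PP}(1)$.

(c) Fix a small $\eta>0$. Put $b_a=n^{-a}$, $\tau=n^{-1/\alpha+\eta}$ and $G=\{\Pi_{b_a}>\tau\}$. For $b\in I_n$, we have $\Pi_b\geq n^{-(d+1)\eta_n}\Pi_{b_a}$, so
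\begin{equation}\label{eq:small}
n^{-1}\sup_{y\in G}M_b(y)\leq\lambda_n(b)\,n^{-\eta/2+\oo(1)}.
\end{equation}
By Lemma~\ref{lem:dev}(a), the responses in $G$ contribute $A_b(f\ind_G)+\oo_{\PP}(1+\lambda_n(b))$ to $\ft$. Moreover, $A_b(f\ind_{G^c})\ll\tau^{\alpha-1}$. This is $\oo(1)$ if $\alpha>1$. If $\alpha=1$, it is $\oo(\lambda_n(b))$, because then $a>a_*$. Thus the responses in $G$ contribute $f+\oo_{\PP}(1+\lambda_n(b))$.

We next show that the responses outside $G$ are well separated. On $G^c$, we have $\Pi\leq\tau$, $f\ll\tau^{\alpha-1}$ and $V_{b_a}\leq b_a^{d/2}\tau^{1/2}$. By Lemmas~\ref{lem:volume}(a) and~\ref{lem:kernel}(d), the expected number of pairs of responses in $G^c$ within $\rho$-distance $2n^\eta\sqrt{b_a}$ is at most a constant times
\[
n^2\cdot\tau^\alpha(\log n)^{d-1}\cdot\tau^{\alpha-1}\cdot n^{2d\eta}b_a^{d/2}\tau^{1/2}=n^{1/(2\alpha)-ad/2+(2\alpha+2d-1/2)\eta+\oo(1)}.
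\]
Since $a>1/(\alpha d)$, this tends to zero if $\eta$ is small enough. So whp, each $s$ has at most one response in $G^c$ within $\rho$-distance $n^\eta\sqrt{b_a}$. By Lemma~\ref{lem:kernel}(a), the other responses in $G^c$ contribute $\OO(b^{-d}\exp\{-n^{2\eta-\eta_n}\})=\oo(1)$ in total.

The sum over $G^c$ therefore equals its largest term up to $\oo(1)$. By \eqref{eq:small}, that term is $S_b(s)+\oo(\lambda_n(b))$. This proves the claim for $\ft$. It passes to $\fh$ by \eqref{eq:ratio}, since $f+S_b=\OO_{\PP}(1+\lambda_n(b))$.
\end{proof}

The fifth lemma provides the local expansion used in the classical theory of kernel modes \cite{Parzen,Romano}, here uniformly in the bandwidth.

\begin{lemma}\label{lem:local}
There are a closed ball $\KK_0$ centered at $m$ and a deterministic function $\omega$, with $\omega(b)\to0$ as $b\to0$, such that, uniformly in $s\in\KK_0$ and $b\in[n^{-2/(d+5)},1]$,
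\begin{align*}
\nabla^2\fh(s)&=H+\OO(\|s-m\|+\sqrt b)+\oo_{\PP}(1),\\
\nabla\fh(m)&=b\{\nabla\phi(m)+\omega(b)+\oo_{\PP}(1)\}+\OO_{\PP}\big(\{\log n/(nb^{d/2+1})\}^{1/2}\big).
\end{align*}
Along a deterministic sequence of bandwidths, the factor $\log n$ can be omitted.
\end{lemma}

\begin{proof}
Take $\KK_0$ inside an open interior ball on which $f$ is $C^3$. By \eqref{eq:moments}, a polynomial $u$ satisfies $A_bu=u+b\phi_u+\OO(b^2)$ coefficientwise, where $\phi_u$ is \eqref{eq:phi} with $u$ in place of $f$. Let $u$ be the quadratic Taylor polynomial of $f$ at $s$. The remainder is $\OO(\|y-s\|^3)$ on $\Sd$, so Lemma~\ref{lem:kernel}(e) gives $\nabla^2A_bf(s)=\nabla^2f(s)+\OO(\sqrt b)$. Next let $u$ be the cubic Taylor polynomial at $m$. The remainder is bounded and is $\oo(\|y-m\|^3)$, so the same lemma gives $\nabla A_bf(m)=b\nabla\phi(m)+\oo(b)$.

For $k\in\{1,2\}$ and $f_i=f(\cdot\mid X_i)$, put $\xi_i=\nabla^kA_bf_i(s)$. We have $\int\nabla_s^k\kappa_{s,b}(y)\,\rd y=0$, and $|f_i(y)-f_i(s)|\ll\|y-s\|$ for $s\in\KK_0$. Hence $\|\xi_i\|\ll b^{(1-k)/2}$. Write
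\[
\nabla^k(\fh-A_bf)(s)=\frac1n\sum_iw_i\{\nabla_s^k\kappa_{s,b}(Y_i)-\xi_i\}+\frac1n\sum_i(w_i^0\xi_i-\EE\xi_i)+\frac1n\sum_i(w_i-w_i^0)\xi_i.
\]
The last term is $\OO_{\PP}(e_nb^{(1-k)/2})$, and $e_n=\oo_{\PP}(b)$ by \ref{B2}. Given $\mathcal G$, and on the event that the weights are bounded, the summands of the first term are independent and centered. They are $\OO(b^{-(d+k)/2})$ and have variance $\OO(b^{-d/2-k})$. The summands of the second term are independent and centered, and obey the same bounds.

For any fixed $C$, Bernstein's inequality bounds both terms by a multiple of $\{\log n/(nb^{d/2+k})\}^{1/2}$, outside an event of probability $\OO(n^{-C})$. By Lemma~\ref{lem:kernel}(e), their Lipschitz constants in $(s,b)$ are at most a power of $n$. A union bound over a net of polynomial size makes the bound uniform. For $k=2$, it tends to zero. For a single deterministic $b$ and $s=m$, Chebyshev's inequality gives the bound without the logarithm.
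\end{proof}

The last lemma checks the assumptions on the weights.

\begin{lemma}\label{lem:NW}
Assume \ref{A1}. Suppose that $X$ is supported on a compact convex set with nonempty interior. Suppose that its density $g$ is bounded below there, and that $g$ and $\pi(\cdot)$ have bounded continuous derivatives up to order two there. Let $K_h^*$ be the $\mathcal N(0,h^2I_p)$ density, with $h\asymp n^{-1/(p+4)}$, and let
\[
\hat\pi_i=\sum_{j=1}^n\delta_jK_h^*(X_i-X_j)\Big/\sum_{j=1}^nK_h^*(X_i-X_j).
\]
Then \ref{B1} holds and $e_n=\OO_{\PP}(n^{-2/(p+4)})$. In particular, \ref{B2} holds if $p<d$.
\end{lemma}

\begin{proof}
Write $\hat\pi_i-\pi(X_i)=N_i/\hat g_i$, where $\hat g_i=n^{-1}\sum_jK_h^*(X_i-X_j)$. By convexity, $\EE[\hat g_i\mid X_i]\gg1$. Also $\EE[N_i\mid X_i]=\OO(h)$. Bernstein's inequality given $X_i$ and a union bound over $i$ show that $\min_i\hat g_i\gg1$ whp and $\max_i|N_i|=\oo_{\PP}(1)$. This proves \ref{B1}.

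The conditional variance of $N_i$ and its term $j=i$ are both $\OO(n^{-1}h^{-p})=\OO(h^4)$. Let $t$ be the distance from $X_i$ to the boundary of the support. In the Taylor expansion of $\EE[N_i\mid X_i]$, the linear term integrates to zero over the ball of radius $t$. Hence $|\EE[N_i\mid X_i]|\ll h^2+he^{-t^2/(4h^2)}$. The boundary layer of width $u$ of a convex body has volume $\OO(u)$, so $\EE|N_i|\ll h^2$. Markov's inequality completes the proof.
\end{proof}

\appendix
\section{List of acronyms}

\begin{tabular}{ll}
IPW&inverse probability weighting\\
KDE&kernel density estimator\\
LSCV&least-squares cross-validation\\
MAR&missing at random\\
VC&Vapnik--Chervonenkis\\
whp&with probability tending to one
\end{tabular}

\end{document}
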